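# Fare Game without Monotonicity: The Exact Range of Existence and Uniqueness in the Linear Mean Field Model of Ticket Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the mean field game of Aydın, Parmaksız and Sircar, in which sellers with finitely many tickets control the intensity of their sales up to a fixed date. For linear demand, they proved existence and uniqueness when the interaction parameter $\epsilon>0$ is small. We show that their Hamilton–Jacobi–Bellman–Kolmogorov system has a solution with nonnegative intensities if and only if $\epsilon\eta_0>-2$, where $\eta_0$ is the initial proportion of firms holding tickets, and that this solution is unique. This holds for every inventory size, horizon, discount rate and initial distribution. The range contains all levels of competition $\epsilon\ge0$. It also contains complements, $\epsilon<0$, where Lasry–Lions monotonicity has the wrong sign. There, uniqueness follows from a Picone-type inequality that uses the stationarity of demand. We also treat regular nonlinear demand curves shifted by the aggregate sales rate. For substitutes no smallness is needed. For complements we require a log-concave optimal intensity and a contraction condition on instantaneous market clearing. Finally, we give an iteration that converges on the whole range of the linear model.

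## 1 Introduction

A seller of tickets must weigh a sale today against the chance of a better one before the event. The standard formulation is that of Gallego and van Ryzin (1994) [11], where a monopolist's price determines the intensity of a Poisson-type sales process. Aydın, Parmaksız and Sircar (2025) [1] placed a continuum of such sellers in one market, coupled through a linear demand function with interaction parameter $\epsilon$. A related model was studied by Donnelly and Li (2022) [10].

The main theorems of [1] give existence for $0<\epsilon<C_1$, and uniqueness under the further bound $\epsilon<C_2$, where
$$C_1=\frac{\min\{1+KT,\sqrt r\}}{K^2T\,2^{K+8}},\qquad C_2=\frac{2}{K-1}.$$
Here $K$ is the largest inventory, $T$ the horizon and $r$ the discount rate. The experiments in [1] use $\epsilon=0.4$, with parameters for which $C_1\approx3\times10^{-40}$. Better bounds and other intensity functions are left there as open problems. Chen and Nakano (2026) [9] proved existence for all $\epsilon\ge0$ in an extension with overselling and cancellations, under a tie-breaking rule for firms that sell nothing. They left uniqueness open.

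More is known when inventories are continuous. For the diffusion model of Chan and Sircar (2015) [8], with linear demand not truncated at zero, Graber and Mouzouni (2018) [14] proved uniqueness for every $\epsilon\ge0$ by the energy method of Lasry and Lions (2007) [16]. Kobeissi (2020) [15] treats general monotone interactions through controls. Graber, Ignazio and Neufeld (2020) [12] allow nonlinear demand when substitutability is small. On finite state spaces, Bonnans, Lavigne and Pfeiffer (2021) [4] study convex potential games in discrete time. Cecchin, Di Persio and Fraccarolo (2026) [7] allow population-dependent rates when costs are strongly monotone.

Tickets can also be complements. Hotel rooms and event passes are bought together, and brisk sales can themselves attract buyers, as discussed by Becker (1991) [3]. This corresponds to $\epsilon<0$ and reverses the sign in the energy method. Without monotonicity, multiple equilibria are common on long horizons; see Bardi and Fischer (2019) [2]. Alternative monotonicity conditions are compared by Graber and Mészáros (2023) [13].

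We find the exact set of real $\epsilon$ for which the system of [1] has a solution with nonnegative intensities, and we prove uniqueness on all of it. There are three contributions.

1. **Complements.** Uniqueness persists on every horizon, up to the value of $\epsilon$ at which the system becomes singular. This is the main new point. It cannot come from convexity of the potential: for each $\epsilon\in(-2,0)$, a single upward jump in demand can produce two equilibria (Remark 2.5).
2. **Substitutes.** The energy argument here is that of [14, 16]. We add an estimate showing that no firm is ever priced out in the linear model, however large $\epsilon$ is. This justifies the system of [1] and makes tie-breaking irrelevant.
3. **Nonlinear demand.** Both uniqueness arguments extend, under the assumptions of Theorem 2.3, to demand curves shifted by the aggregate sales rate. Logit and probit curves are examples.

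Section 2 describes the model and states the results. Section 3 gives a convergent algorithm, and Section 4 concludes. The proofs are in Appendices A–D.

## 2 Stochastic Intensity Mean Field Game

### 2.1 Model Dynamics

Fix an integer $K\ge1$, a horizon $T>0$ and a discount rate $r\ge0$, and let $\mathcal K=\{1,\dots,K\}$. The proportion of firms holding $k$ tickets is $m_k(t)$, with initial distribution $(M_k)_{k=0}^K$. We write $\eta=\sum_{k\in\mathcal K}m_k$ and $\eta_0=1-M_0$.

A firm that has tickets and quotes $p\ge0$ sells one with intensity $D(z(t)-p)$. The *demand level* $z$ depends on the aggregate sales rate $Q$ through $z=Z(Q)$. The following is assumed throughout.

**(A)** The function $D:\mathbb R\to[0,\infty)$ is continuous and nondecreasing, and $Z:[0,\infty)\to\mathbb R$ is continuous. The maximum
$$h(w)=\max_{u\in\mathbb R}D(u)(w-u)\tag{2.1}$$
exists and defines a $C^1$ function, with $h(-\infty)=0$ and $h(Z(0))>0$.

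The function $h$ is nonnegative, nondecreasing and convex. If a ticket has opportunity cost $y\ge0$, prices below $y$ gain nothing, so
$$\max_{p\ge0}D(z-p)(p-y)=h(z-y).$$
The intensity at any optimal price is a subgradient of $h$ at $z-y$, so it equals $h'(z-y)$.

Let $V_k$ be the optimal expected discounted revenue from $k$ tickets, with $V_0=0$ and $\Delta V_k=V_k-V_{k-1}$. For a bounded measurable path $z$, the Hamilton–Jacobi–Bellman (HJB) and Kolmogorov equations are
$$\frac{dV_k}{dt}-rV_k+h(z-\Delta V_k)=0,\qquad V_k(T)=0,\qquad k\in\mathcal K,\tag{2.2}$$
$$\frac{dm_k}{dt}=\lambda_{k+1}m_{k+1}-\lambda_km_k,\qquad m_k(0)=M_k,\qquad 0\le k\le K.\tag{2.3}$$
Here $\lambda_k=h'(z-\Delta V_k)$ for $k\in\mathcal K$, $\lambda_0=0$ and $\lambda_{K+1}m_{K+1}=0$. We refer to [5, 11] for the underlying control problem. Lemma A.1 shows that these equations have unique solutions, and that $\Delta V_k\ge0$.

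An *equilibrium* is a bounded measurable $z$ such that
$$z=Z(Q[z])\quad\text{a.e.},\qquad Q[z]:=\sum_{k\in\mathcal K}m_k\lambda_k.\tag{2.4}$$
Paths that agree almost everywhere are identified.

### 2.2 Linear Intensity Model

The intensity used in [1] is
$$\lambda=(a-p+c\bar p)^+,\qquad a=\frac1{1+\epsilon\eta},\qquad c=\frac{\epsilon\eta}{1+\epsilon\eta},\tag{2.5}$$
where $\bar p$ is the mean price of the firms that have tickets. The relation $z=a+c\bar p$ is equivalent to
$$z=1-\epsilon\sum_{k\in\mathcal K}m_k(z-p_k).\tag{2.6}$$
When all intensities are positive, this reads $z=1-\epsilon Q$. We therefore define the *linear model* by
$$D(u)=u^+,\qquad Z(Q)=1-\epsilon Q,\qquad h(w)=\tfrac14(w^+)^2.$$

The two descriptions differ only when a firm is priced out, that is, when $\Delta V_k\ge z$. Every price $p\ge z$ is then optimal, and (2.4) counts the firm at the price $z$. To cover the literal definition of [1] as well, for $\epsilon\ge0$ we define a *quoted-price equilibrium*. It consists of bounded measurable paths $z$ and $p_k\ge0$ such that, almost everywhere, each $p_k$ is an optimal price and (2.6) holds.

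The linear model makes sense for every real $\epsilon$. For $\epsilon>-1$, the quadratic consumer utility behind (2.5) is strictly concave. For $\epsilon\le-1$, the coefficients $a$ and $c$ may be singular, and one views the firms as choosing intensities against the inverse demand $p=1-\lambda-\epsilon Q$.

Dropping the positive part and eliminating $z$ gives the system studied in [1]:
$$\begin{aligned}
&\frac{dV_k}{dt}-rV_k+\lambda_k^2=0,\qquad V_k(T)=0,\qquad m\text{ solves (2.3)},\\
&\lambda_k=\frac12\big(1-\Delta V_k+\epsilon\phi_\epsilon\big),\qquad
\phi_\epsilon=\frac{\sum_{j\in\mathcal K}m_j\Delta V_j-\eta}{2+\epsilon\eta},\qquad k\in\mathcal K.
\end{aligned}\tag{2.7}$$
A solution is a $C^1$ pair $(V,m)$ along which $2+\epsilon\eta\ne0$. It is *admissible* if all $\lambda_k\ge0$.

### 2.3 Main Results

We begin by extending to all $\epsilon\ge0$ the intensity bound obtained in [1, Proposition 2.1] for $\epsilon=0$.

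**Proposition 2.1.** *Let $\epsilon\ge0$. Every equilibrium of the linear model, and every quoted-price equilibrium, solves (2.7). Its demand level is nondecreasing in time, and $\lambda_k$ is nondecreasing and concave in $k$. For $k\in\mathcal K$,*
$$\max\Big\{\rho_\epsilon,\ \frac1{2+\epsilon+T-t}\Big\}\le\lambda_k(t)\le\frac12,$$
*where $\rho_\epsilon$ is the nonnegative root of $(1+\epsilon)\rho^2+2r\rho=2r/(2+\epsilon)$.*

The next two theorems are the main results.

**Theorem 2.2.** *Let $K\ge1$, $T>0$, $r\ge0$, $\epsilon\in\mathbb R$ and the initial distribution be arbitrary. System (2.7) has an admissible solution if and only if*
$$2+\epsilon\eta_0>0.\tag{2.8}$$
*Under (2.8), the following hold.*

1. *The admissible solution is unique, and $\lambda_k>0$ on $[0,T]$ for all $k\in\mathcal K$. No other solution has $m_k\ge0$ for all $0\le k\le K$.*
2. *It gives the only equilibrium of the linear model.*
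3. *If $\epsilon\ge0$, it also gives the only quoted-price equilibrium.*

**Theorem 2.3.** *Assume (A) and one of the following conditions.*

**(S)** *Substitutes: $Z$ is nonincreasing.*

**(C)** *Complements: $Z$ is $C^1$ and nondecreasing. On the interval $\{h>0\}$, the function $h$ is $C^2$ and $h'$ is log-concave. Both $Z'$ and $h''$ are bounded, and*
$$\eta_0\,\sup Z'\,\sup h''<1.$$

*Then, for every $K\ge1$, $T>0$ and $r\ge0$, there is exactly one equilibrium, and it is continuous.*

The proofs are in Appendix C. Under (C), the key step is to show that the linearization at any equilibrium has no nontrivial solution. When $r=0$, the time derivative of the equilibrium solves the linearized equations, apart from the boundary conditions, and its marginal-value components all have one sign. We divide an arbitrary perturbation by these components. This is the classical device behind the identity of Picone (1910) [17].

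The resulting inequality has one unfavorable term. It is absorbed by a term proportional to $-z'$, because in equilibrium $z$ falls at least as fast as the Cauchy–Schwarz inequality requires. Discounting only adds terms of the favorable sign. A continuation argument then gives global uniqueness. Nondegeneracy in this sense is the notion of stability studied by Briani and Cardaliaguet (2018) [6].

**Remark 2.4 (Examples).** Suppose that $D$ is smooth, with $D,D'>0$, and that $R=D/D'$ is nondecreasing. The maximizer in (2.1) solves $w=u+R(u)$, and
$$h'=D(u),\qquad h''=\frac{D'(u)}{1+R'(u)},\qquad \frac{h'}{h''}=R(u)\big(1+R'(u)\big).$$
Hence $h'$ is log-concave if $R$ is also convex.

- *Logit.* For $D(u)=e^u/(1+e^u)$, we have $R=1+e^u$ and $h''=D(1-D)^2\le4/27$. With $Z(Q)=1-\epsilon Q$, the equilibrium is unique for all $\epsilon>-27/4$.
- *Probit.* For the standard normal distribution function, $R(u)=\int_0^\infty e^{us-s^2/2}ds$ and $h''\le(2\pi)^{-1/2}$. With the same $Z$, the equilibrium is unique for all $\epsilon>-\sqrt{2\pi}$.
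- *Isoelastic.* The curve $D(u)=\max\{1,-u\}^{-s}$ with $s>1$ satisfies (A), so it is covered under (S).
- *Multinomial logit.* Let $\epsilon\ge0$ and $\lambda_k=e^{\alpha-p_k}/(1+\epsilon\sum_{j\in\mathcal K}m_je^{\alpha-p_j})$. This is case (S), with $D=\exp$ and $Z(Q)=\alpha+\log(1-\epsilon\min\{Q,\bar Q\})$. Here $\bar Q=e^\alpha/(1+\epsilon e^\alpha)$ bounds the sales rate at nonnegative prices.

**Remark 2.5 (Stationarity cannot be dropped for complements).** Fix $\epsilon\in(-2,0)$, $K=1$, $r=0$ and $M_1=1$. Let $W(x)$ be the equilibrium value $V_1(0)$ in the linear model with unit horizon and active mass $x$. As $x\to0$, $z\to1$ uniformly, whereas $z>1$ when $x=1$. By Lemma A.2, we can choose $x\in(0,1)$ and $\alpha$ with $W(x)<\alpha<W(1)$. Note that $W(1)<1$, since $\lambda_1=(1-V_1)/(2+\epsilon\eta)>0$.

Precede the unit period by a period of length $T_1$ in which $z=\alpha-\epsilon Q$. Since $\alpha<W(1)$, there is an equilibrium in which nobody sells during the first period.

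For a second equilibrium, solve
$$V_1'=-\lambda^2,\qquad \eta'=-\lambda\eta,\qquad \lambda=\frac{\alpha-V_1}{2+\epsilon\eta}$$
backward from $(V_1,\eta)=(W(x),x)$. The quantity $\lambda^2\eta(2+\epsilon\eta)$ is conserved. Hence $\lambda$ stays between two positive constants until $\eta$ reaches $1$. Taking $T_1$ to be the time this requires gives an equilibrium with early sales.

## 3 Numerical Scheme

Consider the linear model under (2.8). Set
$$\bar z=\max\Big\{1,\frac2{2+\epsilon\eta_0}\Big\},\qquad L=\frac12\Big(1+\frac{\sqrt T}2\Big)^2,\qquad \beta=\frac1{1+\epsilon^+L}.$$

### 3.1 Algorithm

**Step 0: Initial guess.** Choose a measurable $z^0:[0,T]\to[0,\bar z]$.

**Step 1: HJB equation.** Given $z^n$, solve (2.2) for $V^n$.

**Step 2: Kolmogorov equation.** Solve (2.3) for $m^n$, set
$$z^{n+1}=(1-\beta)z^n+\beta\big(1-\epsilon Q[z^n]\big),$$
and return to Step 1.

This is a relaxed variant of the iteration in [1]. It is also a gradient method for a dual potential of the kind used in [4]. The step size does not depend on $K$, and equals one for complements.

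### 3.2 Convergence of the Algorithm

**Proposition 3.1.** *Under (2.8), for every initial guess in Step 0, $(V^n,m^n)$ converges uniformly to the admissible solution of (2.7).*

The proof is in Appendix D. For $\epsilon<0$ the potential need not be convex, and convergence rests on Theorem 2.2.

## 4 Conclusion

The linear ticket pricing system has a unique admissible solution exactly when $2+\epsilon\eta_0>0$. The inventory size, horizon and discount rate do not enter this condition. Complementarity creates no dynamic multiplicity in this range, although it can when demand rises exogenously during the selling period.

The nonlinear theorem concerns demand coupled through the aggregate sales rate. It does not cover nonlinear functions of the arithmetic mean price, or functions $Z$ that both increase and decrease. We leave these cases open.

## Appendix A. Brief Review of Best Responses and Market Clearing

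In the appendices, sums run over $\mathcal K$ unless indicated otherwise. We write
$$y_k=\Delta V_k,\quad w_k=z-y_k,\quad J_k=m_k\lambda_k,\quad d_k=\lambda_k-\lambda_{k-1},\quad \nu_k=h(w_k)-h(w_{k-1}),$$
with the conventions $\lambda_0=h(w_0)=J_{K+1}=0$. Terms containing the factor $\lambda_0$ are absent. We use the inner product $\langle f,g\rangle=\int_0^Te^{-rt}fg\,dt$ and its norm $\|\cdot\|$.

### A.1 The single-firm problem

The ordering of marginal values in the next lemma is classical [11, 18].

**Lemma A.1.** *For bounded measurable $z$, equations (2.2)–(2.3) have unique Lipschitz solutions. Their bounds and Lipschitz constants depend on $z$ only through $\|z\|_\infty$. The vector $m(t)$ is a probability vector with $\eta(t)\le\eta_0$, and*
$$y_1\ge y_2\ge\dots\ge y_K\ge0.$$
*If $z$ is continuous and $\nu_1>0$ on $[0,T]$, then $\lambda_k>0$ on $[0,T]$ and $\nu_k>0$ on $[0,T)$, for all $k\in\mathcal K$.*

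*Proof.* Since $h$ is locally Lipschitz, (2.2) has a unique solution near $T$. It satisfies $-y_k'=-ry_k+\nu_k$.

For $k\ge2$, put $b_k=y_{k-1}-y_k$. Then $\nu_k=\ell_kb_k$ for a locally bounded $\ell_k\ge0$, and
$$-b_k'=-(r+\ell_k)b_k+\nu_{k-1},\qquad b_k(T)=0.$$
As $\nu_1\ge0$, induction gives $b_k\ge0$ and $\nu_k\ge0$. Hence $y_k\ge0$ and $0\le V_k\le Th(\|z\|_\infty)$, so the solution is global. Equation (2.3) is then the forward equation of a death chain with bounded rates.

If $h(w_1)>0$, then $\lambda_1>0$ by convexity and $h(-\infty)=0$. Since $\lambda_k\ge\lambda_1$ and $\nu_k\ge\lambda_1b_k$, the same induction gives the strict inequalities. ∎

Let $\mathcal V[z]=\sum M_kV_k(0)$.

**Lemma A.2.** *For bounded measurable $z$ and $\tilde z$,*
$$\mathcal V[\tilde z]-\mathcal V[z]=\langle Q[z],\tilde z-z\rangle+B,\tag{A.1}$$
*where*
$$B=\int_0^Te^{-rt}\sum m_k\big[h(\tilde w_k)-h(w_k)-h'(w_k)(\tilde w_k-w_k)\big]dt\ge0.$$

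*Proof.* Summation by parts gives
$$\frac d{dt}\Big(e^{-rt}\sum m_k(\tilde V_k-V_k)\Big)=-e^{-rt}\sum m_k\big[h(\tilde w_k)-h(w_k)+\lambda_k(\tilde y_k-y_k)\big].$$
Substitute $\tilde y_k-y_k=(\tilde z-z)-(\tilde w_k-w_k)$ and integrate. Convexity of $h$ gives $B\ge0$. ∎

### A.2 Market clearing at one instant

Assume (S) or (C). For $m_k\ge0$ with $\sum m_k\le\eta_0$, define
$$F(x;m,y)=x-Z\Big(\sum m_kh'(x-y_k)\Big).$$
Its difference quotients in $x$ are at least some $\gamma>0$. We may take $\gamma=1$ under (S), and $\gamma=1-\eta_0\sup Z'\sup h''$ under (C). Thus $F$ has a unique zero $\zeta(m,y)$, and
$$|x-\zeta(m,y)|\le\gamma^{-1}|F(x;m,y)|.\tag{A.2}$$

It follows that $\zeta$ is continuous. Taking $x=Z(0)$ shows that, for $y\ge0$, its values lie in a fixed compact interval $I$. Condition (2.4) says that $z=\zeta(m,y)$ almost everywhere. So every equilibrium has a continuous, $I$-valued version, which we always use.

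### A.3 Evolution of the demand level

Consider a time interval on which $z=\zeta(m,y)$. Suppose that $Z$ is $C^1$ and that $h$ is $C^2$ near each $w_k(t)$. Then $z$ is $C^1$ there, by the implicit function theorem. Put
$$\sigma_k=h''(w_k),\quad g_k=\lambda_kd_k-\sigma_k\nu_k,\quad \omega_k=ry_k-z',\quad \kappa=\frac{Z'(Q)}{1-Z'(Q)\sum m_k\sigma_k}.$$
Equations (2.2)–(2.3) give
$$w_k'=\nu_k-\omega_k,\qquad J_k'=\lambda_k(J_{k+1}-J_k)+m_k\sigma_k(\nu_k-\omega_k).\tag{A.3}$$
Summing the second identity yields $Q'=-\sum m_k(g_k+\sigma_k\omega_k)$. Since $z'=Z'(Q)Q'$, we obtain
$$-z'=\kappa\sum m_k(g_k+r\sigma_ky_k).\tag{A.4}$$

## Appendix B. Proof of Proposition 2.1

### B.1 Reduction to the untruncated system

For the linear model with $\epsilon\ge0$, we have $F(x)=x-1+\frac\epsilon2\sum m_k(x-y_k)^+$. Both kinds of equilibrium satisfy, almost everywhere,
$$F(z)\ge0,\quad\text{with equality if }z>y_1.\tag{B.1}$$
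For (2.4) this is immediate. For a quoted-price equilibrium it follows from (2.6), because $\lambda_k\ge z-p_k$, with equality when $\lambda_k>0$.

Define the continuous function
$$\hat z=1+\epsilon\phi_\epsilon=\frac{2+\epsilon\sum m_ky_k}{2+\epsilon\eta}.$$
Wherever $\hat z>y_1$, we have $F(\hat z)=0$. At almost every such time, (B.1) gives first $z\ge\hat z>y_1$ and then $z=\hat z$.

Let $t_0$ be the infimum of those $t\in[0,T]$ for which $\hat z>y_1$ on $[t,T]$. Then $t_0<T$, because $\hat z(T)>0=y_1(T)$. On $(t_0,T]$, the differential equations in (2.7) hold with positive intensities. It suffices to prove the stated bounds there. They keep $\hat z-y_1=2\lambda_1$ away from zero, which forces $t_0=0$.

### B.2 Concavity of the intensities

On $(t_0,T]$ we have $\sigma_k=\frac12$, $\nu_k=\lambda_k^2-\lambda_{k-1}^2$ and $g_k=\frac12d_k^2$. By (A.3) and (A.4),
$$z'=\frac{\epsilon}{2+\epsilon\eta}\sum m_k(d_k^2+ry_k)\ge0,\qquad 2\lambda_k'=z'-ry_k+\lambda_k^2-\lambda_{k-1}^2.\tag{B.2}$$
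Lemma A.1 gives $d_k\ge0$ and $0\le y_k\le y_1$.

Put $e_k=d_k-d_{k+1}$ for $1\le k<K$, and $\Xi=\frac12(d_1^2+ry_1-z')$. Then
$$-d_1'=\Xi-d_1^2,\qquad -d_{k+1}'=-rd_{k+1}+\lambda_ke_k-\tfrac12(d_k^2+d_{k+1}^2).$$
Taking differences,
$$-e_1'=\Xi+rd_2-\tfrac12(3d_1+d_2)e_1,\tag{B.3}$$
$$-e_k'=-\big[r+\lambda_k+\tfrac12(d_k+d_{k+1})\big]e_k+\big[\lambda_{k-2}+\tfrac12e_{k-1}\big]e_{k-1},\qquad 2\le k<K.\tag{B.4}$$
At time $T$, we have $e_1=d_1=1/(2+\epsilon\eta(T))>0$, and $e_k=0$ for $k\ge2$.

Suppose that $e_1\ge0$ on $[t,T]\subset(t_0,T]$. By (B.4) and induction, all $e_k\ge0$ there, so $d_k\le d_1$. Then (B.2) gives
$$\Xi\ge\frac{d_1^2+ry_1}{2+\epsilon\eta}\ge\frac{d_1^2+ry_1}{2+\epsilon}.\tag{B.5}$$
Hence $-e_1'\ge-2d_1e_1$ by (B.3), and $e_1(t)>0$. So $e_1$ has no last zero in $(t_0,T]$, and both concavity and (B.5) hold throughout that interval. When $K=1$, (B.5) follows directly from (B.2).

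### B.3 The bounds

By (B.5),
$$-(2+\epsilon)\lambda_1'\ge ry_1-(1+\epsilon)\lambda_1^2,\qquad \lambda_1(T)\ge\frac1{2+\epsilon}.\tag{B.6}$$
In particular $-\lambda_1'\ge-\lambda_1^2$, which gives $\lambda_1(t)\ge1/(2+\epsilon+T-t)$.

Next, $y_1=\hat z-2\lambda_1\ge2/(2+\epsilon)-2\lambda_1$. So the right side of the differential inequality in (B.6) is positive whenever $\lambda_1<\rho_\epsilon$. Since $\rho_\epsilon<1/(2+\epsilon)$, it follows that $\lambda_1\ge\rho_\epsilon$.

Finally, $\lambda_1\le\lambda_k\le z/2\le1/2$. ∎

## Appendix C. Proofs of Existence and Uniqueness

### C.1 Proof of Theorem 2.3

#### C.1.1 Existence

For $z\in C([0,T];I)$, solve (2.2)–(2.3) and put $\Gamma(z)=\zeta(m,y)\in C([0,T];I)$. By Lemma A.1, the paths $(m,y)$ are uniformly bounded and uniformly Lipschitz. Since $\zeta$ is uniformly continuous on compact sets, the image of $\Gamma$ is relatively compact.

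Gronwall's inequality and the local uniform continuity of $h'$ show that $\Gamma$ is continuous. Schauder's theorem gives a fixed point, which is an equilibrium.

#### C.1.2 Uniqueness for substitutes

This is the argument of [14, 16]. Adding (A.1) to the same identity with $z$ and $\tilde z$ exchanged gives
$$\langle Q[\tilde z]-Q[z],\tilde z-z\rangle\ge0.$$
For two equilibria, the integrand is $e^{-rt}(\tilde Q-Q)(Z(\tilde Q)-Z(Q))$, which is nonpositive. It therefore vanishes almost everywhere, and $\tilde z=Z(\tilde Q)=Z(Q)=z$.

#### C.1.3 Shape of an equilibrium for complements

Assume (C) for the rest of the proof. If $\eta_0=0$, there is nothing to prove. Otherwise we may assume $M_K>0$, since levels above the support of $M$ never carry mass and do not affect $Q[z]$.

**Lemma C.1.** *In every equilibrium, $z$ is $C^1$. For $k\in\mathcal K$, we have $h(w_k)>0$ and $\lambda_k>0$ on $[0,T]$, $\nu_k>0$ on $[0,T)$, and $m_k>0$ on $(0,T]$. Moreover,*
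$$g_k\ge0,\qquad \omega_k\ge\kappa\sum_jm_jg_j\ge0,\tag{C.1}$$
$$\nu_k'\le(r+\lambda_k)\nu_k-\lambda_{k-1}\nu_{k-1}-d_k\omega_k.\tag{C.2}$$

*Proof.* Write $\{h>0\}=(w_*,\infty)$, where $w_*\ge-\infty$. Both $h$ and $h'$ tend to zero at $w_*$, so we may set $w_0=w_*$.

We have $w_1(T)=z(T)\ge Z(0)>w_*$. Consider any interval $(t_0,T]$ on which $w_1>w_*$. Since $w_k\ge w_1$, Section A.3 applies there, with $\kappa\ge0$. As $h''/h'$ is nonincreasing,
$$g_k=\int_{w_{k-1}}^{w_k}\big[h'(w_k)h''(w)-h''(w_k)h'(w)\big]dw\ge0.$$
Together with (A.4) and $y_k\ge0$, this proves (C.1) on the interval.

In particular, $\nu_1'=\lambda_1(\nu_1-\omega_1)\le\lambda_1\nu_1$. Since $\lambda_1$ is bounded and $\nu_1(T)>0$, we get $\nu_1(t_0)>0$. Thus $w_1>w_*$ on all of $[0,T]$. The positivity statements now follow from Lemma A.1, equation (2.3) and $M_K>0$.

Finally, (A.3) and $\omega_{k-1}=\omega_k+r(w_k-w_{k-1})$ give
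$$\nu_k'=\lambda_k\nu_k-\lambda_{k-1}\nu_{k-1}-d_k\omega_k+r\lambda_{k-1}(w_k-w_{k-1}).$$
The last term is absent for $k=1$. For $k\ge2$ it is at most $r\nu_k$, by convexity of $h$. This proves (C.2). ∎

#### C.1.4 The Picone-type inequality

Linearize the equilibrium equations, and write $v_k$, $n_k$, $j_k$, $f$ for the variations of $V_k$, $m_k$, $J_k$, $z$. With $v_0=j_{K+1}=0$ and $Y_k=v_k-v_{k-1}$, they satisfy
$$\begin{aligned}
v_k'&=rv_k-\lambda_k(f-Y_k),& n_k'&=j_{k+1}-j_k,\\
j_k&=n_k\lambda_k+m_k\sigma_k(f-Y_k),& f&=Z'(Q)\sum j_k.
\end{aligned}\tag{C.3}$$

**Lemma C.2.** *If a solution of (C.3) has $n(0)=0$ and $v(T)=0$, then $v(0)=0$.*

*Proof.* From (C.3),
$$Y_k'=(r+\lambda_k)Y_k-\lambda_{k-1}Y_{k-1}-d_kf,\tag{C.4}$$
$$f=\kappa N,\qquad N:=\sum(n_k\lambda_k-m_k\sigma_kY_k).\tag{C.5}$$
On $[0,T)$, define
$$x_k=\frac{Y_k}{\nu_k},\qquad S=\sum J_k\nu_kx_k^2,\qquad E=\sum n_kv_k.$$

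*Step 1: behavior at $T$.* We have $d_k\le C'\nu_k$ for some constant $C'$. For $k=1$, this holds because $\nu_1$ is continuous and positive on $[0,T]$. For $k\ge2$, it follows from
$$d_k\le(\sup h'')(w_k-w_{k-1}),\qquad \nu_k\ge\lambda_1(w_k-w_{k-1}).$$
Let $C=C'\|f\|_\infty$ and $U_k=C(T-t)\nu_k\pm Y_k$. By (C.1), (C.2) and (C.4),
$$-U_k'\ge-(r+\lambda_k)U_k+\lambda_{k-1}U_{k-1},\qquad U_k(T)=0.$$
Induction gives $U_k\ge0$, so $|x_k|\le C(T-t)$. Hence $S(t)\to0$ as $t\to T$.

*Step 2: the energy $E$.* Summing by parts in (C.3),
$$\begin{aligned}
E'-rE&=-\sum j_kY_k-\sum n_k\lambda_k(f-Y_k)\\
&=\sum m_k\sigma_k(Y_k^2-2fY_k)-fN.
\end{aligned}\tag{C.6}$$

*Step 3: the quantity $S$.* We have $(\nu_kx_k^2)'=2x_kY_k'-x_k^2\nu_k'$. By (C.2) and (C.4),
$$(\nu_kx_k^2)'\ge(r+\lambda_k)\nu_kx_k^2+\lambda_{k-1}\nu_{k-1}(x_k^2-2x_kx_{k-1})+d_k(\omega_kx_k^2-2fx_k).$$
Multiply by $J_k$, add $J_k'\nu_kx_k^2$ using (A.3), and sum over $k$. The terms $\pm\lambda_kJ_k\nu_kx_k^2$ cancel. After a shift of index, the terms $\lambda_kJ_{k+1}\nu_kx_k^2$ complete the squares in
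$$\mathcal D:=\sum_{k=2}^KJ_k\lambda_{k-1}\nu_{k-1}(x_k-x_{k-1})^2.$$
Substituting $\lambda_kd_k=g_k+\sigma_k\nu_k$ in the remaining terms gives
$$S'-rS\ge\mathcal D+\sum m_k\sigma_k(Y_k^2-2fY_k)+\sum m_kg_k(\omega_kx_k^2-2fx_k).\tag{C.7}$$

*Step 4: completing the square.* Put $P=\sum m_kg_kx_k$. By (C.1) and the Cauchy–Schwarz inequality,
$$\sum m_kg_k\omega_kx_k^2\ge\kappa\Big(\sum m_kg_k\Big)\Big(\sum m_kg_kx_k^2\Big)\ge\kappa P^2.$$
Subtract (C.6) from (C.7) and use (C.5). This gives
$$e^{rt}\frac d{dt}\Big[e^{-rt}(S-E)\Big]\ge\mathcal D+\kappa(P-N)^2\ge0.\tag{C.8}$$

The function $e^{-rt}(S-E)$ is therefore nondecreasing. It equals $S(0)\ge0$ at time $0$ and tends to $0$ at time $T$. So it vanishes identically. Hence $S(0)=0$, and $\mathcal D=0$ on $(0,T)$.

By Lemma C.1, all weights in $\mathcal D$ are positive on $(0,T)$. Thus $x_1=\dots=x_K$ there, and by continuity also at time $0$. Since $M_K>0$, the equality $S(0)=0$ gives $x_K(0)=0$. All $Y_k(0)$ therefore vanish, and $v(0)=0$. ∎

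#### C.1.5 Uniqueness for complements

For $\theta\in[0,1]$, let $Z_\theta=(1-\theta)Z(0)+\theta Z$. Each $Z_\theta$ satisfies (A) and (C), and the same $\gamma$ and $I$ serve for all $\theta$.

Substituting $z=\zeta_\theta(m,y)$ in (2.2)–(2.3) gives an autonomous differential equation for $(V_k,m_k)_{k\in\mathcal K}$. Equilibria are exactly its solutions with $m(0)=M$ and $V(T)=0$.

Extend $Z$ along its tangent to negative arguments. By Lemma C.1 and the implicit function theorem, the vector field extends to a $C^1$ function of $(\theta,V,m)$ on a neighborhood of any equilibrium trajectory. In particular, an equilibrium is determined by $\theta$ and $V(0)$.

Let $\mathcal E\subset[0,1]\times\mathbb R^K$ be the set of pairs $(\theta,V(0))$ arising from equilibria. It is compact, by Lemma A.1, the Arzelà–Ascoli theorem and the continuity of $\zeta_\theta(m,y)$ in all its arguments.

Near each point of $\mathcal E$, the shooting map $(\theta,V(0))\mapsto V(T)$, with $m(0)=M$, is $C^1$. Its derivative with respect to $V(0)$ is the map $v(0)\mapsto v(T)$ defined by (C.3) with $n(0)=0$. By Lemma C.2, this derivative is invertible. So, near each of its points, $\mathcal E$ is the graph of a continuous function of $\theta$ over a relatively open subinterval of $[0,1]$.

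Together with compactness, this shows that the number of equilibria is finite and locally constant in $\theta$. At $\theta=0$, the only equilibrium is $z\equiv Z(0)$. There is therefore exactly one at $\theta=1$. ∎

### C.2 Proof of Theorem 2.2

*Necessity.* Along a solution of (2.7), the function $2+\epsilon\eta$ has constant sign. If the solution is admissible, that sign is positive, because $\lambda_1(T)=1/(2+\epsilon\eta(T))$. This gives (2.8).

*Existence and uniqueness.* Assume (2.8). The linear model satisfies (S) if $\epsilon\ge0$. If $\epsilon<0$, it satisfies (C): the function $h'(w)=w/2$ is log-concave on $(0,\infty)$, and $\eta_0|\epsilon|/2<1$. By Theorem 2.3, there is exactly one equilibrium.

Its intensities are strictly positive, by Proposition 2.1 when $\epsilon\ge0$ and by Lemma C.1 when $\epsilon<0$. (That part of Lemma C.1 does not use $M_K>0$.) It therefore solves (2.7).

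Conversely, an admissible solution of (2.7) defines $z=1+\epsilon\phi_\epsilon$, which satisfies
$$h'(z-y_k)=\lambda_k,\qquad h(z-y_k)=\lambda_k^2,\qquad z=1-\epsilon Q.$$
This is an equilibrium, so the admissible solution is unique.

*Solutions with $m\ge0$.* Along such a solution $2+\epsilon\eta>0$, so all intensities are positive near $T$. Suppose that some intensity vanishes, and let $t_0$ be the last time at which this happens. The restriction to $[t_0,T]$ is then an admissible solution started from the probability vector $m(t_0)$. By what we have just proved, its intensities are positive at $t_0$, a contradiction.

*Quoted prices.* Let $\epsilon\ge0$. With $p_k=z-\lambda_k$, the admissible solution is a quoted-price equilibrium. By Proposition 2.1, there is no other. ∎

## Appendix D. Proof of Proposition 3.1

For $z\ge0$, we have $0\le Q[z]\le\eta_0z/2$. Since $L\ge1/2$, it follows that the iterates stay in $[0,\bar z]$.

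We first bound the remainder $B$ in (A.1) when $\epsilon\ge0$, so that $\bar z=1$. Write $\delta$ for the difference between the quantities attached to two paths $z,\tilde z$ with values in $[0,1]$. Put $\ell_0=0$ and $\ell_k=\int_0^1h'(w_k+s\,\delta w_k)\,ds$. By Lemma A.1, $0\le\ell_1\le\dots\le\ell_K\le\frac12$. Also,
$$-\delta y_k'=-r\,\delta y_k+(\ell_k-\ell_{k-1})(\delta z-\delta y_k)+\ell_{k-1}(\delta y_{k-1}-\delta y_k).$$
Thus $G=\max_k|\delta y_k|$ satisfies, almost everywhere,
$$-(G^2)'\le-2rG^2+G(|\delta z|-G)^+\le-rG^2+\tfrac14|\delta z|^2.$$
This gives $e^{-rt}G(t)^2\le\frac14\|\delta z\|^2$, and hence $\|G\|\le\frac12\sqrt T\|\delta z\|$. Since $h'$ is $\frac12$-Lipschitz,
$$B\le\tfrac14\big(\|\delta z\|+\|G\|\big)^2\le\tfrac L2\|\delta z\|^2.$$
For $\epsilon<0$, we use only $\epsilon B\le0$.

Let $\Phi(z)=\frac12\|z-1\|^2+\epsilon\mathcal V[z]$ and $R^n=z^n-1+\epsilon Q[z^n]$, so that $z^{n+1}=z^n-\beta R^n$. For either sign of $\epsilon$, (A.1) gives
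$$\Phi(z^{n+1})\le\Phi(z^n)-\tfrac\beta2\|R^n\|^2.$$
As $\Phi$ is bounded on the iterates, $\|R^n\|\to0$. By (A.2), $\|z^n-\zeta(m^n,y^n)\|\to0$.

By Lemma A.1, every subsequence of $(V^n,m^n)$ has a further subsequence converging uniformly to some $(V,m)$. Along it, $z^n\to\zeta(m,y)$ in $L^2$. Passing to the limit in the integral forms of (2.2)–(2.3) shows that $\zeta(m,y)$ is an equilibrium. By Theorem 2.2, all these limits coincide, so the whole sequence converges. ∎
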